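# Exact Depth Thresholds in the Sum-of-Squares Search for Interpolation-Inspired Closure Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interpolation-inspired closure certificate (ICC) of depth $k$ is a list of $k+1$ functions over state pairs that proves safety, persistence, or an LTL specification. Depth was introduced to keep the polynomial degree low. In this paper, we ask how much depth is needed when the degree is unlimited. We study the sum-of-squares (SOS) programs for ICCs for polynomial maps on compact invariant sets with Archimedean descriptions. When the multiplier of the inductive condition equals one, we prove that the program of depth $k$ is feasible at some degree if and only if the system avoids an explicit pattern of at most three states. The pattern refers to a preorder, which we identify for gradient-like systems with hyperbolic periodic orbits. For persistence of exponentially stable systems, this gives a formula for the least depth in terms of visiting times, and every value occurs already for $x\mapsto x/2$. We also show that, for persistence near a saddle, depth can be necessary for every continuous template even before the SOS relaxation. Finally, we show that the two depth-zero searches that failed in the case studies of Oumer, Murali and Zamani are infeasible at every degree.

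## 1. Introduction

Certificates reduce the verification of a dynamical system to a search for functions that satisfy one-step conditions. Barrier certificates [19] do this for safety. Closure certificates [11] are a functional form of transition invariants [18], and they also handle persistence and linear temporal logic (LTL). Following the use of interpolation in model checking [9] and for barrier certificates [13], Oumer, Murali and Zamani [14] replace one closure certificate by functions $T_0,\dots,T_k$. The first $k$ functions cover paths of lengths $1,\dots,k$, and the last covers all longer paths. We call $k$ the *depth*.

The search thus has two parameters, depth and degree. In [14], more depth is offered as an alternative to a more complicated template. We ask whether the exchange also works in the other direction: *if the degree is free, what is the least depth at which the search succeeds?*

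We work with polynomial maps on compact invariant sets with Archimedean descriptions. The SOS programs of [14] contain positive constants $\gamma_0,\dots,\gamma_k,\rho_1,\rho_2$. Our results are as follows.

1. For $\gamma_k=1$, the value in both case studies of [14], we give a necessary and sufficient condition for feasibility at each depth (Theorem 1). It covers safety, persistence and LTL. The other constants matter only through the sign of $\rho_1-1$.
2. For gradient-like systems with hyperbolic periodic orbits, the condition is purely topological. With $\gamma_k=1$, no continuous template then needs less depth than SOS polynomials do (Theorem 2).
3. For persistence of exponentially stable systems, the least depth is an explicit function of visiting times. The lower bound holds for arbitrary functions and arbitrary $\gamma_k$ (Theorem 3).
4. If some limit set is Zariski dense, the safety and persistence programs can exclude only sets that no trajectory visits after time $k$, wherever it starts (Theorem 4).
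5. For the definition of ICCs, before any relaxation, depth zero suffices for safety, and for persistence of exponentially stable systems. One planar map with a saddle has persistence properties of every least depth for continuous templates (Theorem 5).

The main difficulty lies in the existence proofs. The inductive inequality of the safety and persistence programs can never hold strictly (Remark 1). One therefore cannot approximate a continuous certificate by an arbitrary polynomial and then apply a Positivstellensatz. We approximate inside the cone of functions whose decrease already has an SOS proof.

**Related works.** Converse theorems for barrier certificates appear in [20, 22]. The results in [11, 14] turn barrier certificates into closure certificates and ICCs, using discontinuous functions. Closure certificates are separated from barrier certificates of a fixed degree in [11]. In [14], ICCs are compared with closure certificates through computations up to a fixed degree. Vector closure certificates [15] use several functions in a different way and are not treated here. We know of no earlier necessary and sufficient condition for the feasibility of the SOS programs of [14], even at depth zero.

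Ordering states by Lyapunov functions goes back to Auslander [2]; see also [1, 12]. Lemma 2 adapts the Stone–Weierstrass argument for cones of monotone functions [3] so that it preserves SOS proofs. Theorem 2 combines Lyapunov functions in the style of Conley [4] and Meyer [10] with the weighted approximation that Peet [17] uses at a stable equilibrium.

## 2. Preliminaries

### 2.1. Notation

We write $\mathbb N=\{0,1,\dots\}$, and $\|\cdot\|$ denotes the Euclidean norm. Let $S=\{g_1\ge0,\dots,g_m\ge0\}\subseteq\mathbb R^n$ with polynomials $g_j$. A polynomial inequality $u\ge0$ is *certified* on $S$ if $u=s_0+\sum_js_jg_j$ with SOS polynomials $s_j$. The description of $S$ is *Archimedean* if $N-\|x\|^2\ge0$ is certified for some $N$. For compact $S$, adding a redundant ball constraint achieves this. Products of sets are described by listing the inequalities of the factors.

We use the following facts. In the first two, the description of $S$ is Archimedean and $u$ is a polynomial.

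- **(F1)** If $u>0$ on $S$, then $u\ge0$ is certified [21].
- **(F2)** Suppose that $u\ge0$ on $S$, and that at each zero of $u$ in $S$ the gradient vanishes and the Hessian is positive definite. Then $u\ge0$ is certified ([23]; [8, Theorem 9.5.3]).
- **(F3)** Let $u$ and $D\ge0$ be continuous on a compact set, with $u>0$ wherever $D=0$. Then $u+MD>0$ for all large $M$, by compactness.

### 2.2. Discrete-time Dynamical System and Specifications

A system consists of a state set $X\subset\mathbb R^n$, an initial set $X_0\subseteq X$, and a polynomial map $f$ with $f(X)\subseteq X$. *Safety* asks that trajectories from $X_0$ avoid a set $X_u\subseteq X$ at all positive times. *Persistence* asks that they visit a set $X_{VF}\subseteq X$ finitely often.

For LTL, let $(\Sigma,Q,Q_0,\delta,Q_F)$ be a Büchi automaton for the negated formula. The set $X$ is covered by finitely many subsets $X_\sigma$, each carrying a letter $\sigma$. Several subsets may carry the same letter. Put
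$$Z=X\times Q,\qquad Z_0=X_0\times Q_0,\qquad V=X\times Q_F.$$
We write $(x,q)\to(f(x),q')$ if $x\in X_\sigma$ and $q'\in\delta(q,\sigma)$ for some $X_\sigma$. For safety and persistence, put $Z=X$, $Z_0=X_0$ and $x\to f(x)$, with $V=X_{VF}$ for persistence. This is the case of a one-state automaton.

We write $z\to^jy$ if there is a path of $j$ transitions from $z$ to $y$. Each relation $\to^j$ is closed. A polynomial on $Z$ is a family of polynomials indexed by $Q$, and $\operatorname{dist}$ is a metric for the product topology.

**Standing assumption.** The sets $X,X_0,X_u,X_{VF},X_\sigma$ are nonempty and have Archimedean descriptions. The sets $Q_0$ and $Q_F$ are nonempty.

### 2.3. Certificates and SOS Programs

Fix positive constants $\gamma_0,\dots,\gamma_k,\rho_1,\rho_2,\eta$. The programs of [14] seek functions $T_0,\dots,T_k$ on $Z\times Z$ such that, for all $z\to z'$ and $y\in Z$,
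$$T_0(z,z')\ge0,\tag{1}$$
$$T_{i+1}(z,y)\ge\gamma_iT_i(z',y)\qquad(0\le i<k),\tag{2}$$
$$T_k(z,y)\ge\gamma_kT_k(z',y).\tag{3}$$
For safety, they add
$$-T_i(x_0,x_u)\ge\eta\qquad(x_0\in X_0,\ x_u\in X_u,\ 0\le i\le k).\tag{4}$$
For persistence and LTL, they add
$$(1-\rho_1)T_k(z_0,y)-T_k(z_0,y')-\rho_2T_k(y,y')\ge\eta\qquad(z_0\in Z_0,\ y,y'\in V).\tag{5}$$

**Definition 1 (Program $P_k$).** A *solution of depth $k$* is a list of real-valued functions satisfying (1)–(3) together with (4) or (5), as appropriate. The program $P_k$ is *feasible* if there is a polynomial solution in which every inequality is certified, for each choice of automaton states and of $X_\sigma$. No bound is placed on any degree.

**Definition 2 (ICC [14]).** An *ICC of depth $k$* satisfies the same conditions with (2), (3) and (5) weakened to
$$T_i(z',y)\ge0\implies T_{\min(i+1,k)}(z,y)\ge0\qquad(0\le i\le k),\tag{6}$$
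$$T_k(z_0,y)\ge0\ \wedge\ T_k(y,y')\ge0\implies T_k(z_0,y')\le T_k(z_0,y)-\eta.\tag{7}$$

Every solution is an ICC, and an ICC of depth zero is a closure certificate. By induction on the length of a path, every ICC satisfies
$$z\to^jy,\ j\ge1\quad\implies\quad T_{\min(j-1,k)}(z,y)\ge0.\tag{8}$$

**Remark 1 (No strict solutions).** Consider a continuous solution for safety or persistence. The function $T_k$ takes a negative value, by (4) or by (5) with $y=y'$. Since (3) gives $\min T_k\ge\gamma_k\min T_k$, we must have $\gamma_k\ge1$. If (3) held with a margin $c>0$, then (8) would give $T_k(x,f^{k+1+j}(x))\ge jc$ for all $j$. This is impossible, because $T_k$ is bounded.

## 3. Feasibility at a Given Depth

### 3.1. Obstructions

Let $\mathcal C$ be the set of polynomials $L$ on $Z$ for which $L(z)-L(z')\ge0$ is certified on all transitions $z\to z'$. We use three preorders on $Z$, each contained in the next:

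- $z\succeq_{\rm tr}w$ if $z\to^jw$ for some $j\ge0$;
- $\succeq_{\rm cl}$ is the smallest closed preorder that contains $\to$;
- $z\succeq_{\rm sos}w$ if $L(z)\ge L(w)$ for all $L\in\mathcal C$.

Given one of these preorders and a depth $k$, write
$$z\leadsto y\quad\text{if}\quad z\succeq w\to^{k+1}y\ \text{ for some }w.$$
If $z\succeq z'\leadsto y$, then $z\leadsto y$. Since $\leadsto$ is contained in $\succeq$, it is transitive. It is closed whenever $\succeq$ is closed.

**Definition 3 ($k$-obstruction).** For safety, a *$k$-obstruction* is a pair $(x_0,x_u)\in X_0\times X_u$ such that $x_0\leadsto x_u$, or $x_0\to^jx_u$ for some $1\le j\le k$.

For persistence and LTL, it is a triple $(z_0,y,y')\in Z_0\times V\times V$ with $z_0\leadsto y'$ and $y\leadsto y'$ that also meets the following requirement.

| Value of $\rho_1$ | Additional requirement |
|---|---|
| $\rho_1>1$ | $z_0\leadsto y$ |
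| $\rho_1=1$ | none |
| $\rho_1<1$ | $y\succeq z_0$ or $y\leadsto y$ |

We can now state the main result.

**Theorem 1 (Exact converse).** *Let $\gamma_k=1$. For safety, persistence and LTL, the program $P_k$ is feasible if and only if there is no $k$-obstruction for $\succeq_{\rm sos}$.*

Every $(k+1)$-obstruction is a $k$-obstruction. The feasible depths are therefore exactly those from some threshold onward, where the threshold may be infinite. We first prove necessity, in a form that also covers other templates.

**Lemma 1 (Obstructions exclude solutions).** *Let $T_0,\dots,T_k$ be a solution.*

*(a) There is no $k$-obstruction for $\succeq_{\rm tr}$.*

*(b) If $\gamma_k=1$ and $T_k$ is continuous, there is none for $\succeq_{\rm cl}$.*

*(c) If $\gamma_k=1$ and the solution is polynomial and certified, there is none for $\succeq_{\rm sos}$.*

*Proof.* In each case, $z\succeq w$ and $T_k(w,y)\ge0$ imply $T_k(z,y)\ge0$. In (a), this follows from (3). In (b), the relation $\{(z,w):T_k(z,y)\ge T_k(w,y)\}$ is a closed preorder containing $\to$. In (c), substituting a fixed $y\in Z$ into the certificate of (3) shows that $T_k(\cdot,y)\in\mathcal C$. Together with (8), this shows that $T_k\ge0$ on $\leadsto$.

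For safety, an obstruction now contradicts (4), where (8) handles the paths of length at most $k$. For persistence and LTL, applying (5) to an obstruction gives
$$(1-\rho_1)T_k(z_0,y)\ge\eta.$$
This is impossible if $\rho_1=1$. It is also impossible if $\rho_1>1$, since then $z_0\leadsto y$.

If $\rho_1<1$, we obtain $T_k(z_0,y)>0$. Each of $y\succeq z_0$ and $y\leadsto y$ then gives $T_k(y,y)\ge0$. But (5) at $(z_0,y,y)$ reads $-\rho_1T_k(z_0,y)-\rho_2T_k(y,y)\ge\eta$, a contradiction. ∎

### 3.2. From Continuous Functions to SOS Certificates

For the rest of Section 3, $\succeq$ means $\succeq_{\rm sos}$. A function $\ell$ is *monotone* if $z\succeq w$ implies $\ell(z)\ge\ell(w)$.

**Lemma 2 (Certified approximation).** *Let $T$ be continuous on $Z\times Z$ and monotone in its first argument. Then $T$ is a uniform limit of polynomials for which (3) is certified with $\gamma_k=1$.*

*Proof.* The set $\mathcal C$ is a convex cone containing all constants. Let $\theta$ be a univariate polynomial with $\theta'=s^2$ for a polynomial $s$. Then
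$$\theta(u)-\theta(v)=(u-v)\int_0^1s\big(v+t(u-v)\big)^2\,dt.$$
The integral is SOS in $(u,v)$, as one sees by expanding $s(v+t(u-v))$ in orthonormal polynomials of $t$. Hence $\theta\circ L\in\mathcal C$ for every $L\in\mathcal C$.

On a compact interval, such polynomials $\theta$ approximate every continuous nondecreasing function: first smooth the function, and then approximate the square root of its derivative. The uniform closure $\overline{\mathcal C}$ is therefore closed under composition with continuous nondecreasing functions.

For $L,L'\in\overline{\mathcal C}$ and $t\ne0$, it follows that $\operatorname{sign}(t)(e^{tL}+e^{tL'})\in\overline{\mathcal C}$, and then that
$$t^{-1}\log\big(e^{tL}+e^{tL'}\big)\in\overline{\mathcal C}.$$
Letting $t\to\pm\infty$ shows that $\overline{\mathcal C}$ is closed under maximum and minimum.

By the lattice form of the Stone–Weierstrass theorem, $\overline{\mathcal C}$ contains every continuous function that agrees, at each pair of points, with some member of $\overline{\mathcal C}$. Every continuous monotone $\ell$ has this property. If $\ell(z)=\ell(w)$, use a constant. If $\ell(z)<\ell(w)$, then $z\not\succeq w$, so some $L\in\mathcal C$ has $L(z)<L(w)$. An increasing affine function of $L$ matches both values.

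Finally, a fine partition of unity $(\psi_j)$ approximates $T$ by $\sum_jT(z,y_j)\psi_j(y)$. Approximate $T(\cdot,y_j)$ by $L_j\in\mathcal C$, and $\sqrt{\psi_j}$ by a polynomial $s_j$. For the polynomial $\sum_jL_j(z)s_j(y)^2$, the difference in (3) is $\sum_j(L_j(z)-L_j(z'))s_j(y)^2$, which is certified. ∎

**Lemma 3 (Reduction to the last function).** *Let $T$ be as in Lemma 2, with $T\ge0$ on $\to^{k+1}$. For safety, suppose that $T<0$ on $X_0\times X_u$ and that no path of length $1,\dots,k$ leads from $X_0$ to $X_u$. For persistence and LTL, suppose that the left side of (5), evaluated at $T$, is positive on $Z_0\times V\times V$. Then $P_k$ is feasible with $\gamma_k=1$.*

*Proof.* Apply Lemma 2 to $T$ plus a small positive constant. By compactness, we obtain a polynomial $T_k$ that retains the strict inequalities, is positive on $\to^{k+1}$, and has (3) certified.

We construct $T_{k-1},\dots,T_0$ in this order. Suppose that $T_{i+1}>0$ on $\to^{i+2}$. Let $d_i$ be the distance to the set $\to^{i+1}$, or $1$ if this set is empty. On the compact set $\{(z,z',y):z\to z'\}$, the equality $d_i(z',y)=0$ implies $T_{i+1}(z,y)>0$.

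By (F3), the function $\varepsilon-Md_i$ in place of $T_i$ satisfies (2) strictly, for small $\varepsilon>0$ and large $M$. It is positive on $\to^{i+1}$. In the safety case, it is also negative on $X_0\times X_u$ for large $M$. Let $T_i$ be a polynomial close enough to keep these strict inequalities.

Now (1) and (2) are strict. After multiplying all functions by a large constant, so is (4) or (5). By (F1), all these inequalities are certified. ∎

### 3.3. Construction of the Last Function

*Proof of Theorem 1.* Necessity is Lemma 1(c). Suppose that there is no $k$-obstruction. We construct a function $T$ as in Lemma 3. A minimum over an empty set is read as $1$.

Choose a sequence $(L_j)$ that is uniformly dense in $\{L\in\mathcal C:0\le L\le1\text{ on }Z\}$. Put
$$e(z,w)=\sum_j2^{-j}\max\{0,L_j(w)-L_j(z)\},\qquad D(z,y)=\min_{w\to^{k+1}u}\big(e(z,w)+\operatorname{dist}(u,y)\big).$$
Both functions are continuous and nonnegative. Their zero sets are $\succeq$ and $\leadsto$, respectively. Both $-e$ and $-D$ are monotone in the first argument.

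For safety, take $T=-D$. The same choice works for persistence and LTL when $\rho_1\ge1$. Indeed, the left side of (5) becomes
$$(\rho_1-1)D(z_0,y)+D(z_0,y')+\rho_2D(y,y'),$$
which vanishes only at an obstruction. It remains to treat the case $\alpha:=1-\rho_1\in(0,1)$.

*Step 1: a ranking function.* For $N\ge1$, let $K=\max\{0,1-ND\}$. Define continuous nonnegative functions on $Z$ by
$$h_0(y)=\max_{z_0\in Z_0}K(z_0,y),\qquad h_{j+1}(y)=\alpha^{-1}\max_{y'\in V}K(y,y')h_j(y').$$
We claim that $h_N=0$ on $V$ for some $N$.

Otherwise, for each $N$ there are $z_0^N\in Z_0$ and $y^N_0,\dots,y^N_N\in V$ with $D(z_0^N,y_0^N)<1/N$ and $D(y^N_{j+1},y^N_j)<1/N$ for $j<N$. A diagonal subsequence yields $z_0\in Z_0$ and $y_0,y_1,\ldots\in V$ with $z_0\leadsto y_0$ and $y_{j+1}\leadsto y_j$ for all $j$. Let $y$ be the limit of a subsequence of $(y_j)$. Transitivity and closedness give $y\leadsto y_j$ for all $j$, and hence $y\leadsto y$. Then $(z_0,y,y_0)$ is an obstruction, which proves the claim.

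Fix such an $N$ and put $h=\sum_{j<N}h_j-\frac12$. If $y,y'\in V$ and $y\leadsto y'$, then $h_j(y')\le\alpha h_{j+1}(y)$. Summing over $j<N$ gives $h(y')+\frac12\le\alpha(h(y)+\frac12)$. Hence, for $z_0\in Z_0$ and $y,y'\in V$,
$$z_0\leadsto y\implies h(y)>0,\qquad\quad y\leadsto y'\implies\alpha h(y)-h(y')>0.\tag{9}$$

*Step 2: separating initial states from $V$.* Let $I$ be the compact set of those $z_0\in Z_0$ with $z_0\leadsto y'$ for some $y'\in V$. Put $\varphi(z)=\min_{w\in I}e(z,w)$. Then $-\varphi$ is monotone and $\varphi=0$ on $I$. Moreover, $\varphi>0$ on $V$, since $y\succeq z_0\leadsto y'$ would make $(z_0,y,y')$ an obstruction.

*Step 3: the function $T$.* Choose $C$ with $\rho_2C>2\max|h|$. Choose $M>0$ such that $h(y')-M\varphi(y)\le-C$ on $V\times V$. For $M'>0$, define
$$T(z,y)=\max\{h(y)-M\varphi(z),\ -M'D(z,y)\}.$$
This function is continuous, monotone in $z$, and nonnegative on $\leadsto$.

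At a zero of $D$ in $Z_0\times V$, the first term of the maximum equals $h(y)$, which is positive by (9). By (F3), for large $M'$ we have $T(z_0,y)=h(y)-M\varphi(z_0)$ on all of $Z_0\times V$. The left side of (5) is then
$$\alpha h(y)-h(y')+\rho_1M\varphi(z_0)-\rho_2T(y,y')\ \ge\ \alpha h(y)-h(y')+\rho_2\min\{C,\ M'D(y,y')\}.$$
When the minimum equals $C$, this is positive by the choice of $C$. Otherwise it is positive for large $M'$, by (9) and (F3). Lemma 3 completes the proof. ∎

## 4. Computation of the Least Depth

The preorder $\succeq_{\rm sos}$ is defined algebraically. We now express it through the dynamics.

### 4.1. Gradient-like Systems

**Definition 4 (Gradient-like system).** The system is *gradient-like* if there are a finite union $\Gamma\subseteq X$ of periodic orbits and a continuous $\ell_0:X\to\mathbb R$ such that:

- $\ell_0(f(x))\le\ell_0(x)$ on $X$, with strict inequality outside $\Gamma$;
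- each $p\in\Gamma$ is hyperbolic, that is, $Df^m(p)$ has no eigenvalue of modulus one, where $m$ is the period of $p$.

By Conley's theorem [4, 1], this holds whenever the chain recurrent set consists of finitely many hyperbolic periodic orbits. Saddles, sources and noninvertible maps are allowed.

**Theorem 2 (SOS proofs lose no depth).** *For a gradient-like system and any automaton, $\succeq_{\rm sos}$ equals $\succeq_{\rm cl}$. Consequently, for $\gamma_k=1$, the following are equivalent:*

*(i) $P_k$ is feasible;*

*(ii) there is a continuous solution of depth $k$;*

*(iii) there is no $k$-obstruction for $\succeq_{\rm cl}$.*

*Proof.* The equivalence follows from the first claim, Theorem 1 and Lemma 1(b). For the first claim, let $z\not\succeq_{\rm cl}w$. We must find $L\in\mathcal C$ with $L(z)<L(w)$.

A closed preorder on a compact Hausdorff space is determined by its continuous monotone functions [12]. There is thus a continuous $\ell$ on $Z$, nonincreasing along transitions, with $\ell(z)<\ell(w)$. After adding a small multiple of $\ell_0$, it decreases strictly along every transition from $(x,q)$ with $x\notin\Gamma$. All perturbations below are taken small enough to keep the value at $z$ below the value at $w$.

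*Step 1: a local model.* Consider the linear map on $\bigoplus_{p\in\Gamma}\mathbb R^n$ that sends summand $p$ to summand $f(p)$ by $Df(p)$. It has no eigenvalue of modulus one. It therefore strictly decreases some quadratic form on nonzero vectors, namely the difference of adapted squared norms on its stable and unstable subspaces. Restricting this form to the summands gives symmetric matrices $B_p$ such that
$$B_p-Df(p)^{\top}B_{f(p)}Df(p)\quad\text{is positive definite.}$$

Choose a polynomial $W(x)$ with value $0$, gradient $0$ and Hessian $B_p$ at each $p\in\Gamma$. At each such point, $W-W\circ f$ has value $0$, gradient $0$ and a positive definite Hessian. Put $\pi(x)=\prod_{p\in\Gamma}\|x-p\|^2$. Then $W-W\circ f\ge c\pi$ on an open neighborhood $U$ of $\Gamma$, for some $c>0$.

*Step 2: gluing.* On transitions with $x\notin U$, the decrease of $\ell$ has a positive lower bound. Choose a continuous nondecreasing $\theta$, uniformly close to the identity, that is constant near each of the finitely many values of $\ell$ on $\Gamma\times Q$.

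The function $\ell_1=\theta\circ\ell$ is nonincreasing along transitions and locally constant near $\Gamma\times Q$. Its decrease still has a positive lower bound for $x\notin U$. Hence, for small $\varepsilon>0$, there is $c'>0$ such that $\ell_1+\varepsilon W$ decreases by at least $c'\pi(x)$ along every transition from $(x,q)$.

*Step 3: approximation.* Choose a polynomial $H$ on $Z$ whose Taylor polynomial of order four at each $(p,q)\in\Gamma\times Q$ is the constant $\ell_1(p,q)$. Then $(\ell_1-H)/\pi^2$ extends continuously to $Z$. Approximate it within $\beta$ by a polynomial $G$, and put
$$L=H+\pi^2G+\varepsilon W.$$
Then $|L-\ell_1-\varepsilon W|\le\beta\pi^2$ on $Z$. Since $f(\Gamma)=\Gamma$, the ratio $(\pi\circ f)/\pi$ is bounded on $X\setminus\Gamma$. For small $\beta$, it follows that $L$ decreases by at least $c'\pi(x)/2$ along every transition.

*Step 4: certification.* Fix $X_\sigma$ and $q'\in\delta(q,\sigma)$. The polynomial $\Delta(x)=L(x,q)-L(f(x),q')$ is nonnegative on $X_\sigma$, and its zeros there lie in $\Gamma$. Near such a zero $p$, we have $\Delta=\varepsilon(W-W\circ f)+O(\|x-p\|^4)$ in $\mathbb R^n$. By (F2), $\Delta\ge0$ is certified. Thus $L\in\mathcal C$. ∎

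### 4.2. Stable Systems

We call the system *stable* if every trajectory in $X$ converges to one fixed point $p$ and $Df(p)$ has spectral radius below one. By compactness, $\|f^j(x)-p\|\le C\mu^j\|x-p\|$ on $X$ for some $C$ and some $\mu<1$. The function
$$\ell_0(x)=\sum_{j\ge0}\|f^j(x)-p\|\tag{10}$$
is then continuous and vanishes only at $p$. It satisfies $\ell_0\circ f\le\lambda\ell_0$ for some $\lambda\in(0,1)$. In particular, stable systems are gradient-like.

**Theorem 3 (Least depth for persistence).** *Let the system be stable, with $p\notin V=X_{VF}$. Define*
$$k^*=\begin{cases}\max\{\min(s,t):\ f^s(x_0)\in V,\ f^{s+t}(x_0)\in V\}&\text{if }\rho_1>1,\\[2pt] \max\{\min(s,t):\ f^s(x_0)=f^t(y)\in V\}&\text{if }\rho_1=1,\\[2pt] \max\{s:\ f^t(y)=x_0,\ f^s(x_0)\in V\}&\text{if }\rho_1<1,\end{cases}$$
*where $x_0\in X_0$, $y\in V$, $s,t\in\mathbb N$, and $\max\emptyset=0$. If $k\ge k^*$, then $P_k$ is feasible with $\gamma_k=1$. If $k<k^*$, there is no solution of depth $k$ in any class of functions, for any $\gamma_0,\dots,\gamma_k,\rho_2$.*

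*Proof.* Convergence to $p$ is uniform, so $f^N(X)\cap V=\emptyset$ for some $N$, and $k^*$ is finite. For the same reason, $\succeq_{\rm cl}$ is the union of $\succeq_{\rm tr}$ and $X\times\{p\}$.

The additional pairs create no obstruction, because $p$ leads only to $p$ and $p\notin V$. Thus the two preorders have the same obstructions. For $y\in V$, the relation $x\leadsto y$ means that $y=f^s(x)$ for some $s>k$. In particular, $y\leadsto y$ never holds in $V$. By Definition 3, a $k$-obstruction exists exactly when $k<k^*$. Now apply Theorem 2 and Lemma 1(a). ∎

For rational data, real quantifier elimination finds such an $N$ and then computes $k^*$, since only times below $N$ occur in the formula.

**Example 1 (Every depth occurs).** Let $X=[0,1]$, $f(x)=x/2$ and $X_0=V=[4^{-m},1]$. Theorem 3 gives $k^*=m$ for $\rho_1>1$, and $k^*=2m$ for $\rho_1\le1$. No functions and no constants give a solution of depth below $m$.

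At depth $m$, linear functions suffice. Take $T_i(x,y)=2^{-i-1}x-y$, $\gamma_i=1$, $\rho_1=2$ and $\rho_2=2^{m+1}$. Then (1) and (2) are identities, and (3) reduces to $x\ge0$. The left side of (5) is $(1+2^{m+1})y'-2^{-m}x_0$, which exceeds $2^{-m}$.

### 4.3. Systems with a Zariski Dense Limit Set

A set is *Zariski dense* if no nonzero polynomial vanishes on it. In dimension one, every infinite set has this property.

**Theorem 4 (Dense limit sets).** *Suppose that some trajectory in $X$ has a Zariski dense $\omega$-limit set. Then the safety and persistence programs are infeasible unless $\gamma_k=1$. For $\gamma_k=1$:*

*(a) the persistence program $P_k$ is feasible if and only if $f^{k+1}(X)\cap X_{VF}=\emptyset$;*

*(b) the safety program $P_k$ is feasible if and only if the system is safe and $f^{k+1}(X)\cap X_u=\emptyset$.*

*Proof.* Call the limit set $\Omega$, and consider a polynomial solution. By Remark 1, $\gamma_k\ge1$ and $T_k\not\equiv0$. By (8) and continuity, $T_k\ge0$ on $\Omega\times\Omega$.

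Let $M$ be the maximum of $T_k$ on $\Omega\times\Omega$. Since $f(\Omega)=\Omega$, inequality (3) gives $M\ge\gamma_kM$. If $\gamma_k>1$, then $T_k$ vanishes on $\Omega\times\Omega$, and hence everywhere. This contradiction shows that $\gamma_k=1$.

Every $L\in\mathcal C$ converges along the given trajectory. It is therefore constant on $\Omega$, and so constant everywhere. Thus $\succeq_{\rm sos}$ relates all pairs, and $x\leadsto y$ holds exactly when $y\in f^{k+1}(X)$. If $y\in f^{k+1}(X)\cap V$, then $(x_0,y,y)$ is an obstruction for every $\rho_1$. If this intersection is empty, there is no obstruction. Theorem 1 gives (a), and it gives (b) in the same way. ∎

**Example 2 (Every depth occurs for safety).** Let $f(x)=x^2-1.9$, $b_0=1.9$ and $b_{j+1}=\sqrt{b_j+1.9}$. Take $X=[-1.9,b_m]$, $X_0=[-1,1]$ and $X_u=[1.8,1.9]$. Then $f^m(X)=[-1.9,1.9]$. The next image, $f^{m+1}(X)=[-1.9,1.71]$, is invariant and contains $X_0$, so the system is safe.

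The point $u=\sqrt{1.9}$ satisfies $f^3(u)>u>f(u)>f^2(u)$. By the theorem of Li and Yorke [7], some trajectory is then not asymptotically periodic, so its $\omega$-limit set is infinite. By Theorem 4, the least depth of the safety program is $m$.

## 5. Depth Without the S-Procedure

Inequalities (2), (3) and (5) come from (6) and (7) by the S-procedure [16]. We now examine whether depth is still needed for Definition 2 itself.

**Theorem 5 (Depth of ICCs).**

*(a) If a polynomial ICC for safety exists, then one of depth zero exists.*

*(b) If the system is stable and $p\notin X_{VF}$, then a polynomial ICC for persistence of depth zero exists.*

*(c) Let $X=[0,1]^2$, $X_0=\{(1,0)\}$ and $f(x)=(x_1/2,\,g(x_2))$, where $g(t)=t+t(1-t)/2$. For $m\ge1$, let*
$$X_{VF}=\{x\in X:\ 2^mx_1+2x_2\ge1,\ x_2\le\tfrac12\}.$$
*Then a polynomial ICC for persistence of depth $m$ exists, and no continuous ICC of smaller depth exists.*

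*Proof.* (a) Given an ICC of depth $k\ge1$, put
$$T(x,y)=T_k(x,y)\prod_{j=1}^k\|y-f^j(x)\|^2.$$
The set $\{T\ge0\}$ is the union of $\{T_k\ge0\}$ and the graphs of $f,\dots,f^k$. By (6) and (8), it contains $(x,y)$ whenever it contains $(f(x),y)$. By (4) and (8), it misses the compact set $X_0\times X_u$. Hence a positive multiple of $T$ is an ICC of depth zero.

(b) We use a continuous countdown, which is a truncated solution of Abel's functional equation (see [6]). Take $\ell_0$ and $\lambda$ from (10), and let $c=\min_V\ell_0>0$. Choose a continuous $\chi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,\lambda c]$ and $1$ on $[c,\infty)$. Put
$$\tau(x)=\sum_{j\ge0}\chi\big(\ell_0(f^j(x))\big).$$
Only boundedly many terms are nonzero, so $\tau$ is continuous. If $\ell_0(x)\ge c$, then $\tau(x)=1+\tau(f(x))$. Otherwise, $\tau(x)\le1$ and $\tau(f(x))=0$. Therefore $\tau\ge1$ on $V$, and $\tau(f^j(x))=\max\{\tau(x)-j,0\}$ for all $x$ and $j$.

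Let $r(y)=\kappa3^{\tau(y)}$, with $\kappa>0$ so small that $r\le1/10$. Define
$$T(x,y)=r(y)-\min_{j\ge1}\big|\tau(f^j(x))-\tau(y)\big|.$$
Then $T$ is continuous, $T(x,f(x))>0$, and $T(x,y)\ge T(f(x),y)$.

Suppose that $y,y'\in V$, $T(x_0,y)\ge0$ and $T(y,y')\ge0$. Since $\tau\ge1$ on $V$, there are $i,j\ge1$ such that
$$\xi=\tau(x_0)-i-\tau(y),\qquad\zeta=\tau(y)-j-\tau(y')$$
satisfy $|\xi|\le r(y)$ and $|\zeta|\le r(y')$. The minima defining $T(x_0,y)$ and $T(x_0,y')$ are attained at $i$ and $i+j$, because all other terms are at least $4/5$. Hence
$$T(x_0,y)-T(x_0,y')=r(y)-|\xi|-r(y')+|\xi+\zeta|\ge r(y)-2r(y')>0.$$
The last inequality uses $\tau(y)\ge\tau(y')+0.9$ and $3^{0.9}>2$.

The premises of (7) are closed conditions, and we have obtained a strict conclusion. By compactness, (7) holds with some positive margin for every function uniformly close to $T$, and so does (1). By Theorem 2, $T$ is monotone for $\succeq_{\rm sos}$ in its first argument. Lemma 2 gives a nearby polynomial that also satisfies (3), and hence (6). Scaling adjusts the margin to $\eta$.

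(c) Let $x_0=(1,0)$, $y'=(0,\frac12)$ and $J=[2^{-m},1]\times\{0\}$. Both $J$ and $y'$ lie in $V$. Suppose that a continuous ICC of depth $k<m$ exists.

For $u=(u_1,0)\in J$, the points $(u_1,g^{-j}(\frac12))$ tend to $u$, and their images under $f^j$ tend to $y'$. By (8) and continuity, $T_k(u,y')\ge0$ for every $u\in J$. This includes $u=x_0$.

Applying (7) to $(x_0,x_0,x_0)$ shows that $T_k(x_0,x_0)<0$. On the other hand, $f^m(x_0)\in J$ and $T_k(x_0,f^m(x_0))\ge0$. By the intermediate value theorem, $T_k(x_0,u)=0$ for some $u\in J$. Applying (7) to $(x_0,u,y')$ gives $T_k(x_0,y')\le-\eta$, a contradiction.

For depth $m$, note that the system is gradient-like, with $\Gamma=\{(0,0),(0,1)\}$ and $\ell_0=x_1-x_2$. The union of $\succeq_{\rm tr}$ and $\{(x,w):w_1=0,\ w_2\ge x_2\}$ is a closed preorder, so it contains $\succeq_{\rm cl}$. At depth $m$, the only possible $y\in V$ with $x_0\leadsto y$ is therefore $(0,\frac12)$. Every $\leadsto$-successor of this point has second coordinate above $\frac12$ and lies outside $V$. Thus there is no $m$-obstruction for $\rho_1>1$, and Theorem 2 gives a polynomial solution. ∎

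## 6. Case Studies

We apply the results to the two experiments in [14].

### 6.1. Persistence

The first model is
$$\begin{aligned}x_1'&=x_1+0.01(1.6x_2-0.38x_1),\\ x_2'&=x_2+0.01(0.3x_1-0.3x_2^2-20x_2x_3-0.06x_2),\\ x_3'&=x_3+0.01(0.3x_2-0.5x_3),\end{aligned}$$
with $X=[0,7]\times[0,5]\times[0,2]$, $X_0=[6,7]\times[4,5]\times[1,2]$ and $X_{VF}=[6,7]\times[2,3]\times[1,1.5]$. With $\rho_1=1$, the search in [14] found no solution of depth zero up to degree five.

Start at $x_0=(6.5,4,1)\in X_0$. To three decimals, the next states are
$$(6.539,3.169,1.007),\qquad(6.565,2.518,1.011),\qquad(6.581,2.008,1.014).$$
The last two lie in $X_{VF}$, so $(x_0,f^2(x_0),f^3(x_0))$ is a $0$-obstruction for every $\rho_1\ge1$. The proof of Lemma 1(a) uses only these three transitions and does not need $X$ to be invariant. Hence, with $\rho_1\ge1$, no function of any kind is a solution of depth zero.

### 6.2. LTL Specification

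After its constants are substituted, the second model is
$$f(x)=(0.01x_1+0.5x_2,\ \ 0.667x_1+0.01x_2),$$
with $X=[0,12]\times[0,10]$ and $X_0=[10,12]\times[8,10]$. We take the closed label regions $[0,10]\times[7,8]$ for $b$, $[0,10]\times[0,7]$ for $c$, $[10,12]\times[0,7]$ for $d$, and the closure of the rest for $a$.

The automaton has initial state $q_1$ and accepting states $q_1,q_4$. From $q_1$ and $q_2$, the letters $a,b,c,d$ lead to $q_1,q_2,q_3,q_4$, respectively. The state $q_3$ loops on $b,c$ and moves to the sink $q_4$ otherwise. With $\rho_1=0.5$, the search in [14] failed at depth zero up to degree six and succeeded at depth two.

The point $(12,10)$ and its image $(5.12,8.104)$ both carry the letter $a$. They give a path $z_0\to z_1\to z_2$ of accepting states with $z_0\in Z_0$. For $\rho_1\le1$, the triple $(z_0,z_0,z_2)$ is a $1$-obstruction for $\succeq_{\rm tr}$. For $\rho_1>1$, the triple $(z_0,z_1,z_2)$ is a $0$-obstruction.

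For the matching upper bounds, note that the system is stable and that $f^2(X)\subseteq[0,4.2]\times[0,3.5]$ carries only the letter $c$. Every run therefore has a constant automaton state from time three onward. It follows that $\succeq_{\rm cl}$ adds to $\succeq_{\rm tr}$ only the pairs $(z,(0,q))$ for which some run from $z$ is in state $q$ at time three.

The set $X_0$ carries only $a$ and $b$, and $f(X)$ does not carry $d$. Hence all runs from $Z_0$ are in $q_3$ from time three onward. There is thus no $2$-obstruction, and there is no $1$-obstruction when $\rho_1>1$.

By Lemma 1 and Theorem 2, the least depth is **two for $\rho_1\le1$** and **one for $\rho_1>1$**. The depth found in [14] is optimal for the constants used there, and depth zero is impossible for all constants.

## 7. Conclusion

For $\gamma_k=1$, we characterized the depths at which the SOS programs for ICCs are feasible. We made the characterization explicit for gradient-like systems, and for safety and persistence of systems with a Zariski dense limit set. Depth supplies proving power that no increase in degree can recover, and for persistence this remains true before the S-procedure is applied. In practice, a few simulated steps can show that a depth is too small before any SOS program is solved.

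Our existence proofs give no degree bound at the least depth. Such bounds, the case $\gamma_k>1$ for general systems, and an exact depth criterion for Definition 2 are left open.

## References

[1] E. Akin. *The General Topology of Dynamical Systems.* AMS, 1993.

[2] J. Auslander. Generalized recurrence in dynamical systems. *Contributions to Differential Equations* 3, 1964.

[3] F. Besnard. An approximation theorem for non-decreasing functions on compact posets. *J. Approx. Theory*, 2013.

[4] C. Conley. *Isolated Invariant Sets and the Morse Index.* AMS, 1978. For noninvertible maps, see also [5].

[5] M. Hurley. Lyapunov functions and attractors in arbitrary metric spaces. *Proc. Amer. Math. Soc.* 126, 1998.

[6] M. Kuczma. *Functional Equations in a Single Variable.* PWN, 1968.

[7] T.-Y. Li and J. A. Yorke. Period three implies chaos. *Amer. Math. Monthly* 82, 1975.

[8] M. Marshall. *Positive Polynomials and Sums of Squares.* AMS, 2008.

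[9] K. L. McMillan. Interpolation and SAT-based model checking. *CAV*, 2003.

[10] K. R. Meyer. Energy functions for Morse–Smale systems. *Amer. J. Math.* 90, 1968.

[11] V. Murali, A. Trivedi and M. Zamani. Closure certificates. *HSCC*, 2024. arXiv:2305.17519.

[12] L. Nachbin. *Topology and Order.* Van Nostrand, 1965.

[13] M. A. Oumer, V. Murali, A. Trivedi and M. Zamani. Safety verification of discrete-time systems via interpolation-inspired barrier certificates. *IEEE Control Systems Letters*, 2024.

[14] M. A. Oumer, V. Murali and M. Zamani. Interpolation-inspired closure certificates. arXiv:2602.12436, 2026.

[15] M. A. Oumer, V. Murali and M. Zamani. Vector certificates for $\omega$-regular specifications. arXiv:2603.00379, 2026.

[16] I. Pólik and T. Terlaky. A survey of the S-lemma. *SIAM Review* 49, 2007.

[17] M. M. Peet. Exponentially stable nonlinear systems have polynomial Lyapunov functions on bounded regions. *IEEE Trans. Automat. Control* 54, 2009. arXiv:0707.0218.

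[18] A. Podelski and A. Rybalchenko. Transition invariants. *LICS*, 2004.

[19] S. Prajna and A. Jadbabaie. Safety verification of hybrid systems using barrier certificates. *HSCC*, 2004.

[20] S. Prajna and A. Rantzer. On the necessity of barrier certificates. *IFAC World Congress*, 2005.

[21] M. Putinar. Positive polynomials on compact semi-algebraic sets. *Indiana Univ. Math. J.* 42, 1993.

[22] S. Ratschan. Converse theorems for safety and barrier certificates. *IEEE Trans. Automat. Control* 63, 2018. arXiv:1701.03948.

[23] C. Scheiderer. Distinguished representations of non-negative polynomials. *J. Algebra* 289, 2005.
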